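# A worst-case exponential number of optimal truss topologies for every load-independent regularization $K(x)+\epsilon D$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In truss topology optimization, the possibly singular stiffness matrix $K(x)$ is often replaced with $K(x)+\epsilon D$, where $D$ is positive definite. Nishioka and Kanno proved epi-convergence for $D=I$ and emphasized that this approximation allows bars to vanish exactly. We study which bars vanish. For each $k$, we construct one plane ground structure with at most $820k$ bars such that, for every $D$, some load acting on many nodes makes the minimum-compliance design pass through $2^k$ topologies as $\epsilon$ decreases. The exponent is optimal up to a constant factor. If a bound on the condition number of $D$ is fixed before the construction, exponentially many of these designs also differ pairwise in a constant fraction of the material. The construction also shows that no invertible preconditioner chosen from the design matrix alone makes the Lasso path polynomial in the worst case. Finally, we give a grid of width $M$ with one uncertain point load whose optimal truss has $2M$ bars, while every approximated optimum with $D=I$ and small $\epsilon$ has $\Omega(M^2)$ bars.

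## 1 Introduction

Truss topology optimization selects bars from a ground structure by allowing cross-sectional areas to become zero [2]. The stiffness matrix $K(x)$ then becomes singular, and objective functions such as the robust compliance [3] and the fundamental eigenfrequency [4] are difficult to evaluate.

Nishioka and Kanno [1] treat these objectives as extended real-valued generalized eigenvalue functions and replace $K(x)$ with $K(x)+\epsilon I$. They prove epi-convergence, so that approximated solutions accumulate at solutions of the original problem. As no positive lower bound is imposed, each approximated solution has its own topology, namely its set of bars with positive area. Epi-convergence does not tell us how this set depends on $\epsilon$.

This paper asks whether a better choice of the added matrix can give control of the topology. We consider compliance minimization with $K(x)+\epsilon D$ for arbitrary $D\succ0$. This family contains the approximation of [1], the ersatz material, and the conventional lower bound on the areas. We allow $D$ to depend on the ground structure in any way, but not on the load.

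The results are as follows.

- We construct a plane ground structure with $m$ bars on which every $D$ gives $2^{\Omega(m)}$ optimal topologies for some load (Theorem 5). The trivial upper bound is $2^m$. The ground structure is specially built, and the load acts on many nodes.
  - For another load, $\Omega(m)$ bars absent from the true optimum remain for all small $\epsilon$.
  - If the condition number of $D$ is below a bound fixed in advance, $2^{\Omega(m)}$ of the optimal designs differ pairwise in a constant fraction of the volume. The bound can be chosen to cover both $D=I$ and the ersatz material.
  - The exponential count persists for sufficiently thin ellipsoids of uncertain loads (Corollary 6). It fails if $D$ may depend on the load (Proposition 8).
- For $D=I$ and a family of grids of the type used in [1], we show that the ratio between the numbers of bars in the approximated and the true optimum is unbounded (Theorem 9). In [1], numerical error is suggested as a possible cause of the observed thin bars. On our grids, they occur in every exact solution for small $\epsilon$.

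For a single load, the approximated problem has the form of a Bayesian $c$-optimal design problem, which is known to be equivalent to a Lasso problem [5, 6]. The closest earlier results therefore concern regularization paths.

- Exponential paths were found by Gärtner, Jaggi and Maria [7] for support vector machines and by Mairal and Yu [8] for the Lasso. The matrix in [8] is square and invertible, so a suitable $D$ leaves only linearly many supports (Proposition 8). Choosing $D$ amounts to preconditioning the Lasso [9]. We know of no earlier superpolynomial bound that holds for all preconditioners on one matrix.
- Black [10] proved exponential bounds for whole families of simplex pivot rules. Black and Xue [11] constructed a polytope with $O(d^2)$ facets and an objective vector such that every parametric linear program starting from it in an independent direction has at least $2^{d-1}$ solutions. These results concern linear objectives. Our main new step, Lemma 4, handles every positive definite quadratic term with only linearly many inequalities.

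The deformed cube in Section 3.1 follows the idea of Klee and Minty [12] and its parametric use by Murty [13]. Linear equations were encoded in plane trusses by Kyng and Zhang [14]. The enlargement of supports under weak regularization was analyzed for the Lasso by Duval and Peyré [15].

## 2 Notation and preliminaries

### 2.1 Notation

We write $[k]=\{1,\dots,k\}$, $e_j$ for the standard unit vectors, and $\mathbf 1$ for the all-ones vector. The norm $\|\cdot\|$ is Euclidean on vectors and spectral on matrices, and $\operatorname{cond}D=\|D\|\|D^{-1}\|$. For an affine function $f$, we let $\|f\|_1$ be the sum of the absolute values of its coefficients, including the constant term.

### 2.2 Robust compliance and its approximations

A plane ground structure consists of free nodes, fixed nodes and $m$ bars, which may cross. A displacement $u\in\mathbb R^n$ assigns a vector $u(P)\in\mathbb R^2$ to each free node $P$, and $u(P)=0$ at fixed nodes. If bar $j$ joins $P$ and $P'$ and has length $l_j$, its *strain vector* $b_j$ is defined by
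$$b_j^\top u=\pm\,\langle u(P)-u(P'),P-P'\rangle/l_j^2 .$$
With unit Young's modulus, the stiffness matrix is
$$K(x)=\sum_{j=1}^m l_jx_j\,b_jb_j^\top ,$$
so we may choose the sign of each $b_j$ freely.

**Definition 1.** The *topology* of a design $x\in\mathbb R^m_{\ge0}$ is $\{j\mid x_j>0\}$. The distance between two designs is $\operatorname{dist}(x,x')=\sum_j l_j|x_j-x'_j|$.

For $X,Y\succeq0$, let $\lambda_{\max}(X,Y)=\inf\{\alpha\ge0\mid\alpha Y-X\succeq0\}$. Given a load matrix $Q$ and a volume $V_0>0$, we consider
$$\underset{x\ge0,\ l^\top x\le V_0}{\text{minimize}}\quad \psi_D^\epsilon(x):=\lambda_{\max}(QQ^\top,K(x)+\epsilon D).\tag{$\mathrm P_\epsilon$}$$
The original problem is $(\mathrm P_0)$. By [1, Proposition 7],
$$\psi^\epsilon_D(x)=\sup_{\|\hat p\|=1}\ \sup_{u\in\mathbb R^n}\{2\hat p^\top Q^\top u-u^\top(K(x)+\epsilon D)u\}.\tag{1}$$
A single load $p$ is the case $Q=p$, in which we may take $\hat p=1$.

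The approximation of [1] is $D=I$, and the ersatz material is $D=K(\mathbf 1)$. The conventional constraint $x\ge\epsilon\mathbf 1$, with $0<\epsilon<V_0/l^\top\mathbf 1$, reduces to the latter. Indeed, put $\theta=1-\epsilon\, l^\top\mathbf 1/V_0$ and $x=\epsilon\mathbf 1+\theta x'$. Then $x'$ ranges over the feasible set of $(\mathrm P_\epsilon)$,
$$K(x)=\theta\big(K(x')+(\epsilon/\theta)K(\mathbf 1)\big),$$
and $\epsilon/\theta$ ranges over $(0,\infty)$. Statements about topologies thus apply to the sets of bars that are strictly above the lower bound.

### 2.3 Optimality certificate

We use the following form of the standard optimality conditions (cf. [6, 8]). A bar is *tight* at $w\in\mathbb R^n$ if $|b_j^\top w|=1$.

**Proposition 1.** *Let $Q=p$ and $D\succeq0$. Suppose that $t>0$, $w\in\mathbb R^n$ and $q\in\mathbb R^m_{\ge0}\setminus\{0\}$ satisfy*
$$|b_j^\top w|\le1\ \text{ for all }j,\qquad b_j^\top w=1\ \text{ if }q_j>0,\qquad tp-Dw=\sum_jq_jb_j.\tag{2}$$
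*Put $\epsilon=V_0/\sum_jq_j$. Then $x_j=\epsilon q_j/l_j$ solves $(\mathrm P_\epsilon)$. It is the only solution if the strain vectors of the tight bars are linearly independent.*

*Proof.* Put $u=w/(t\epsilon)$. By (2), $(K(x)+\epsilon D)u=p$, so $u$ attains the supremum in (1). Every feasible $x'$ satisfies $u^\top K(x')u\le V_0/(t\epsilon)^2=u^\top K(x)u$. Hence
$$\psi^\epsilon_D(x')\ge2p^\top u-u^\top(K(x')+\epsilon D)u\ge\psi_D^\epsilon(x).$$
If both inequalities are equalities, then $K(x')u=K(x)u$ and $x'$ uses only tight bars. Linear independence then gives $x'=x$. ∎

## 3 General results

We prepare two tools that do not involve the matrix $D$. The first produces exponentially many active sets, and the second represents affine functions by strains.

### 3.1 Active sets on a deformed cube

Let $\delta>0$ and $r_j=20^{-j}\delta$. With the conventions $z_{k+1}=0$ and $e_{k+1}=0$, define
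$$Z=\{z\in\mathbb R^k\mid \pm z_j-5z_{j+1}\le r_j\ \ (j\in[k])\}.$$
Backward induction gives $5|z_{j+1}|\le r_j/2$ and $|z_j|\le2r_j$ on $Z$. Thus $Z$ is compact, and the two inequalities with index $j$ are never active together. We combine their Lagrange multipliers into one number $h_j$. Its absolute value is the multiplier, and its sign identifies the inequality.

**Lemma 2.** *Let $G$ be a strictly convex quadratic function such that*
$$\partial_1G\ge6,\qquad|\partial_jG|\le2\quad(2\le j\le k)\qquad\text{on }Z.\tag{3}$$
*Let $c=(2,-3,\dots,-3)^\top$. For $t\ge0$, let $z(t)$ minimize $G(z)-tc^\top z$ over $Z$, with multipliers $h_j(t)$. Then:*

1. *$h_j(0)\ne0$ for all $j$.*
2. *For each $\tau\in\{\pm1\}^k$, there is $t\ge2$ with $t/5\le\tau_jh_j(t)\le t$ for all $j$.*

*Proof.* Stationarity reads
$$tc-\nabla G(z(t))=\sum_j\big(h_je_j-5|h_j|e_{j+1}\big).\tag{4}$$
Equivalently, $h_j=tc_j-\partial_jG(z(t))+5|h_{j-1}|$ with $h_0=0$. At $t=0$, we get $h_1\le-6$ and, by induction, $h_j\ge28$ for $j\ge2$. This proves the first claim.

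The path $z(t)$ is continuous, and hence so is $\eta_j(t)=h_j(t)/t$. For $t\ge2$, (3) gives
$$\eta_1(2)\le-1,\qquad\lim_{t\to\infty}\eta_1(t)=2,\qquad 5|\eta_j|-4\le\eta_{j+1}\le5|\eta_j|-2.\tag{5}$$
Recall that if the image of an interval under a continuous function contains $[\alpha,\beta]$, then some compact subinterval is mapped onto $[\alpha,\beta]$. We construct intervals $I_j\subset[2,\infty)$ such that $\eta_j(I_j)=[-1,1]$ and $\tau_i\eta_i\in[1/5,1]$ on $I_j$ for all $i<j$.

The interval $I_1$ exists by (5). Given $I_j$ with $j<k$, take a subinterval that $\tau_j\eta_j$ maps onto $[0,1]$. There $\eta_{j+1}$ takes a value at most $-2$ and a value at least $1$. It therefore maps a further subinterval $I_{j+1}$ onto $[-1,1]$. On $I_{j+1}$ we have $5|\eta_j|\ge\eta_{j+1}+2\ge1$, as required. Finally, choose $t\in I_k$ with $\eta_k(t)=\tau_k$. ∎

### 3.2 Representation of affine functions

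Let $P$ be a free node and $a\in\mathbb R^2\setminus\{0\}$. A bar from $P$ to a fixed node at either of the points $P\pm a/\|a\|^2$ has, with a suitable sign, the strain $\langle a,u(P)\rangle$. We call it a *support bar with vector $a$*.

**Lemma 3.** *Let $f_1,\dots,f_r$ be nonconstant affine functions of $\xi\in\mathbb R^N$, where $f_i$ involves $n_i$ variables. There are a plane truss with a set $L$ of $N+4\sum_i(n_i-1)=n-N$ bars and an affine map $\Phi:\mathbb R^N\to\mathbb R^n$ with the following properties.*

1. *$\{u\mid b_j^\top u=1\ (j\in L)\}=\Phi(\mathbb R^N)$, and each component of $\xi$ is a component of $\Phi(\xi)$.*
2. *For each $i$, there are $\rho(i)\in L$ and $\hat b_i\in\mathbb R^n$ with $\hat b_i^\top\Phi(\xi)=f_i(\xi)$ such that, for every $\kappa\ge0$, the vector $b_{\rho(i)}+\kappa\hat b_i$ is the strain vector of a support bar that can be added at an existing free node.*
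3. *The bars $\rho(i)$ with $n_i\ge2$ are distinct.*

*Proof.* We build the truss step by step and require strain $1$ in every bar. Start with $N$ free nodes, each with one support bar with vector $(0,1)$. Their displacements are $(\xi_i,1)$ with $\xi$ arbitrary. Every later free node is attached to earlier or fixed nodes by two nonparallel bars. Its displacement is therefore a uniquely determined affine function of $\xi$, which gives property 1.

Say that $P$ *carries* $f$ if it has a support bar with vector $a$, and $\langle\hat a,u(P)\rangle=f(\xi)$ for some $\hat a$ linearly independent of $a$. The initial nodes carry the variables. Since $\langle a,u(P)\rangle=1$, a node that carries $f$ also carries $\alpha f+\beta$ for $\alpha\ne0$, by means of $\alpha\hat a+\beta a$.

Suppose that distinct nodes $P,P'$ carry $f,f'$ with vectors $(a,\hat a)$ and $(a',\hat a')$. Choose a new free node $C$ off the line $PP'$ such that $C-P$ is not parallel to $a$ and $C-P'$ is not parallel to $a'$. Join $C$ to $P$ and $P'$.

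Some multiple $d$ of $C-P$ has the form $\hat a+\beta a$. The strain condition on $CP$ makes $\langle d,u(C)-u(P)\rangle$ constant. With $d'$ defined in the same way, we obtain
$$\langle d,u(C)\rangle=f+\text{const},\qquad\langle d',u(C)\rangle=f'+\text{const}.$$
As $d$ and $d'$ are independent, $d+d'\ne0$. Place a new free node $E$ on the line $C+\mathbb R(d+d')$, join it to $C$, and give it a support bar not parallel to $d+d'$. Then $\langle d+d',u(E)\rangle=f+f'+\text{const}$, so $E$ carries $f+f'$. This addition uses four bars.

For each $i$ separately, $n_i-1$ additions give a node that carries $f_i$. Let $\rho(i)$ be its support bar, and let $\hat b_i$ represent the form $\langle\hat a,u(P)\rangle$ at this node. Since $a+\kappa\hat a\ne0$ for all $\kappa$, properties 2 and 3 follow. ∎

We call the bar in property 2 the *test bar* of $f_i$ with parameter $\kappa$, and we place it on the side of its node opposite to $\rho(i)$. Its strain at $\Phi(\xi)$ is $1+\kappa f_i(\xi)$.

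## 4 Compliance optimization with an arbitrary regularizing matrix

Lemma 2 requires one partial derivative of $G$ to stay large on the whole cube, whereas $D$ is arbitrary. We therefore encode many small copies of the cube in one ground structure. They are placed so that no quadratic function has a small gradient along all of them.

### 4.1 Ground structure

Fix $k\ge1$, and put $\delta=1/(1024k)$ and $N=4k+3$. The variables are
$$\xi=(s,v,\zeta)\in\mathbb R^3\times\mathbb R^{2k}\times\mathbb R^{2k}.$$
For each $\bar s\in\{\pm1\}^3$, define $y,z\in\mathbb R^k$ as linear functions of $\xi$ by
$$\zeta-\bar s_1v=\begin{cases}(y,z)&(\bar s_1\bar s_2\bar s_3=1),\\ (z,y)&(\bar s_1\bar s_2\bar s_3=-1).\end{cases}\tag{6}$$
Consider the following affine functions, where types II and III are included for all eight $\bar s$ and all $j\in[k]$:
$$\begin{aligned}
&\text{(I)}&&\pm s_i-1\quad(i\in[3]),\qquad\pm v_i-1\quad(i\in[2k]),\\
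&\text{(II)}&&\pm y_j-64(\delta+z_1)-100(3-\bar s^\top s),\\
&\text{(III)}&&\pm z_j-5z_{j+1}-r_j-100(3-\bar s^\top s).
\end{aligned}$$
All of them have absolute value less than $2000$ on $[-2,2]^N$.

Apply Lemma 3 to these functions. Add the test bars of types I and II with a fixed parameter $\kappa_0\in(0,10^{-3}]$. Add those of type III with a parameter $\kappa\in(0,\kappa_0]$ to be chosen later. By avoiding finitely many parameter values, we keep their fixed ends off the free nodes.

There are $32k$ functions of types II and III. Each involves five or seven variables and so costs at most $25$ bars. Hence
$$m\le(4k+3)+(4k+6)+800k\le820k.$$

The linear parts of the functions of type I vanish together only if $s=v=0$. Those of type II, for both parities of $\bar s$, then force $\zeta=0$. Thus the strain vectors of $L$ and of the test bars of types I and II span $\mathbb R^n$. In particular, $K(x)\succ0$ for all $x>0$, which is Assumption 1 of [1].

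### 4.2 Choice of a cube

Fix $\bar s\in\{\pm1\}^3$, $\bar v\in\{\pm1\}^{2k}$ and $\sigma\in\{\pm1\}^k$. For $z\in\mathbb R^k$, define $\xi(z)$ by (6) and
$$s=\bar s,\qquad v=\bar v,\qquad y_j=64\sigma_j(\delta+z_1).$$
Write $w(z)=\Phi(\xi(z))=w(0)+Jz$. The matrix $J$ has full column rank. With $\bar\xi=(\bar s,\bar v,\bar s_1\bar v)$, we have
$$\|\xi(z)-\bar\xi\|_\infty\le128\delta=\frac1{8k}\qquad(z\in Z).\tag{7}$$

For $z\in Z$, the functions of Section 4.1 take the following values at $\xi(z)$.

- Exactly $2k+3$ functions of type I vanish, and the others equal $-2$.
- Among the functions of type II for $\bar s$, the $k$ with signs $\sigma_j$ vanish. The others equal $-128(\delta+z_1)<0$.
- The functions of type III for $\bar s$ equal $\pm z_j-5z_{j+1}-r_j\le0$.
- The functions of types II and III for any other sign vector are negative. Their last term is at most $-200$, and the remaining terms sum to at most $65\cdot3=195$.

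Let $T$ consist of $L$ and the $3k+3$ test bars of the vanishing functions of types I and II. Label the test bars of type III for $\bar s$ by $(j,\pm1)$. We have shown the following.

$(\ast)$ *For $z\in Z$, all strains at $w(z)$ lie in $(-1,1]$. The tight bars are those of $T$ and the bars $(j,\pm1)$ whose inequality in $Z$ is active.*

The equations $b_i^\top u=1$ $(i\in T)$ define the $k$-dimensional affine space $w(\mathbb R^k)$, and $|T|=n-k$. Therefore
$$\{b_i\}_{i\in T}\text{ is a basis of }\operatorname{Ker}J^\top,\qquad J^\top b_{(j,\pm1)}=\kappa J^\top\hat b_{(j,\pm1)}=\kappa(\pm e_j-5e_{j+1}).\tag{8}$$
At most one of the two bars $(j,\pm1)$ is tight for each $j$. By (8), the tight bars at $w(z)$ always have linearly independent strain vectors.

**Lemma 4.** *Let $D\succ0$. After multiplying $D$ by a positive number, we have $\|D\|\le\operatorname{cond}D$, and there are $\bar s,\bar v,\sigma$ for which $G(z)=\frac12w(z)^\top Dw(z)$ satisfies (3).*

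*Proof.* Let $g(\xi)=\frac12\Phi(\xi)^\top D\Phi(\xi)$, and consider the affine functions $g_i=\partial g/\partial\zeta_i$ for $i\in[2k]$. Since $\zeta_i$ is a component of $\Phi(\xi)$, its coefficient in $g_i$ is at least $\lambda_{\min}(D)$. Scale $D$ so that $\max_i\|g_i\|_1=1$. Then $\lambda_{\min}(D)\le1$, which gives $\|D\|\le\operatorname{cond}D$.

Let $i^*$ attain the maximum, and write
$$g_{i^*}=\alpha_0+\alpha^\top s+\beta^\top v+\gamma^\top\zeta.$$
Restrict $\bar s$ to the four sign vectors whose parity puts the index $i^*$ in the block $y$ of (6). For each of them,
$$\max_{\bar v}|g_{i^*}(\bar s,\bar v,\bar s_1\bar v)|=|\alpha_0+\alpha^\top\bar s|+\|\beta+\bar s_1\gamma\|_1.$$
The functions $1,\bar s_1,\bar s_2,\bar s_3$ are orthonormal for the uniform measure on these four vectors. For one of the four, the first term is therefore at least $\|(\alpha_0,\alpha)\|\ge\frac12\|(\alpha_0,\alpha)\|_1$. Both signs of $\bar s_1$ occur, so for one of the four the second term is at least
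$$\max\{\|\beta\|_1,\|\gamma\|_1\}\ge\tfrac12(\|\beta\|_1+\|\gamma\|_1).$$
The two lower bounds sum to $1/2$. Hence we can choose $\bar s,\bar v$ with $|g_{i^*}(\bar\xi)|\ge1/4$.

Denote by $g_{y_j}$ and $g_{z_j}$ the functions $g_i$ in the two blocks of (6). Choose $\sigma_j$ so that $\sigma_jg_{y_j}(\bar\xi)\ge0$. For $z\in Z$, (7) and $\|g_i\|_1\le1$ give
$$|g_i(\xi(z))|\le2,\qquad\sum_{j=1}^k\sigma_jg_{y_j}(\xi(z))\ge\frac14-\frac k{8k}=\frac18.$$
By the chain rule, $\partial_1G=g_{z_1}+64\sum_j\sigma_jg_{y_j}\ge6$, and $\partial_jG=g_{z_j}\in[-2,2]$ for $j\ge2$. ∎

### 4.3 Number of optimal topologies

**Theorem 5.** *Let $k\ge1$ be an integer and let $\Lambda\ge1$. There is a plane ground structure with at most $820k$ bars, and with $K(x)\succ0$ for $x>0$, such that the following hold for every $D\succ0$ and $V_0>0$.*

*(a) There are a single load $p$ and numbers $\epsilon_\tau>0$, $\tau\in\{\pm1\}^k$, such that each $(\mathrm P_{\epsilon_\tau})$ has a unique solution $x^\tau$, and these $2^k$ solutions have different topologies.*

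*(b) If $\operatorname{cond}D\le\Lambda$, the load in (a) can be chosen so that at least $e^{k/8}$ of the $x^\tau$ have pairwise distance at least $V_0/30$.*

*(c) There is a single load $p_0$ for which $(\mathrm P_\epsilon)$ has a unique solution for $\epsilon=0$ and for all sufficiently small $\epsilon>0$. For these $\epsilon>0$, the topology consists of the topology for $\epsilon=0$ and $k$ additional bars.*

*Proof.* Take the ground structure of Section 4.1. The parameter $\kappa$ is specified in the proof of (b). Scaling $D$ only rescales $\epsilon$, so we may assume the conclusions of Lemma 4. The function $G$ is strictly convex, and $\nabla G(z)=J^\top Dw(z)$.

(a) Put $p_1=J(J^\top J)^{-1}c$. For each $\tau$, take $t$ from Lemma 2, and put $w=w(z(t))$ and $\mu_j=\tau_jh_j(t)\in[t/5,t]$. By (4) and (8), there are numbers $\nu_i^\tau$ with
$$p_1-\frac1tDw-\sum_j\frac{\mu_j}t\,\hat b_{(j,\tau_j)}=\sum_{i\in T}\nu_i^\tau b_i.\tag{9}$$
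Choose $R>\max_{i,\tau}|\nu_i^\tau|$. Define the load, which does not depend on $\tau$, by
$$p=p_1+R\sum_{i\in T}b_i+\frac1\kappa\sum_j\big(b_{\rho(j,1)}+b_{\rho(j,-1)}\big).$$
Substituting $\kappa\hat b_{(j,\tau_j)}=b_{(j,\tau_j)}-b_{\rho(j,\tau_j)}$ into (9), we obtain
$$tp-Dw=t\sum_{i\in T}(R+\nu_i^\tau)b_i+\frac1\kappa\sum_j\Big(\mu_jb_{(j,\tau_j)}+(t-\mu_j)b_{\rho(j,\tau_j)}+t\,b_{\rho(j,-\tau_j)}\Big).\tag{10}$$
The bars $\rho(j,\pm1)$ belong to $T$. Thus (10) defines a coefficient vector $q\ge0$ whose support is
$$T\cup\{(j,\tau_j)\mid j\in[k]\}.$$
By $(\ast)$, this is exactly the set of tight bars at $w$, and their strain vectors are independent. Proposition 1 gives $\epsilon_\tau$ and a unique solution $x^\tau$ with this topology.

(b) Suppose $\operatorname{cond}D\le\Lambda$, so that $\|D\|\le\Lambda$. There are finitely many triples $(\bar s,\bar v,\sigma)$. For each, the vectors $p_1$, $\hat b_{(j,\pm1)}$, $b_i$ $(i\in T)$ and the compact set $w(Z)$ do not depend on $\kappa$. Since $t\ge2$ and $\mu_j\le t$, (9) shows that one number $R=R(k,\Lambda)$ works for all such $D$ and all $\kappa$.

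We now fix $\kappa\le\min\{\kappa_0,k/(2Rn)\}$. Then (10) gives
$$\sum_iq_i\le2tRn+\frac{2kt}\kappa\le\frac{3kt}\kappa.$$
In $x^\tau$, the bar $(j,\tau_j)$ therefore has volume at least $V_0/(15k)$, and the bar $(j,-\tau_j)$ is absent. If $\tau$ and $\tau'$ differ in at least $k/4$ places, then $\operatorname{dist}(x^\tau,x^{\tau'})\ge V_0/30$.

By Hoeffding's inequality, at most $2^ke^{-k/8}$ sign vectors differ from a given one in fewer than $k/4$ places. Greedy selection yields at least $e^{k/8}$ sign vectors with the required separation.

(c) Put $p_0=\sum_{i\in T}b_i$. The origin is interior to $Z$, so only the bars of $T$ are tight at $w(0)$. Proposition 1, with the zero matrix in place of $D$, shows that $(\mathrm P_0)$ has a unique solution and that its topology is $T$.

Next, let $w=w(z(0))$ and $\tau_j=\operatorname{sign}h_j(0)$, which is nonzero by Lemma 2. By (4) and (8), there are numbers $\nu_i$ such that, for all $t$,
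$$tp_0-Dw=\sum_{i\in T}(t+\nu_i)b_i+\frac1\kappa\sum_j|h_j(0)|\,b_{(j,\tau_j)}.$$
For $t>\max_i|\nu_i|$, Proposition 1 gives a unique solution with topology $T\cup\{(j,\tau_j)\mid j\in[k]\}$. The corresponding values $\epsilon=V_0/(|T|t+\text{const})$ cover an interval $(0,\epsilon_0)$. ∎

**Remark 1.** Part (b) always applies to $D=I$. It can also be made to apply to $D=K(\mathbf 1)$. The contribution to $K(\mathbf 1)$ from the test bars of type III is continuous in $\kappa\in[0,\kappa_0]$, and the rest is positive definite and independent of $\kappa$. Hence $\operatorname{cond}K(\mathbf 1)$ has a bound independent of $\kappa$, which we may take as $\Lambda$.

**Remark 2.** The theorem concerns designs. Objective values change slowly, since $\psi_D^{\epsilon'}\le\psi_D^\epsilon\le(\epsilon'/\epsilon)\psi_D^{\epsilon'}$ for $0<\epsilon\le\epsilon'$. In (b), material moves between bars that lie on opposite sides of a node and have nearly equal stiffness matrices.

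### 4.4 Consequences and limitations

We first pass from a single load to an ellipsoid of loads, which may be full-dimensional.

**Corollary 6.** *In Theorem 5(a), suppose that $QQ^\top$ is sufficiently close to $pp^\top$. Then, for every $\tau$, all solutions of $(\mathrm P_{\epsilon_\tau})$ with load matrix $Q$ have the topology of $x^\tau$.*

*Proof.* Fix $\tau$. By continuity, compactness and uniqueness, all solutions tend to $x^\tau$ as $QQ^\top\to pp^\top$. They thus eventually contain the bars of $x^\tau$.

The largest generalized eigenvalue is simple at $(pp^\top,x^\tau)$, so the objective is continuously differentiable in $(QQ^\top,x)$ near this point. At the point itself, $-l_j^{-1}\partial\psi_D^\epsilon/\partial x_j=(b_j^\top u)^2$, with $u$ as in Proposition 1. The bars of $x^\tau$ are exactly the tight bars, so this rate is strictly larger for them than for all other bars. These strict inequalities persist nearby. If a nearby solution used another bar, moving volume from it to a bar of $x^\tau$ would decrease the objective, a contradiction. ∎

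**Corollary 7.** *Let $B=(b_1,\dots,b_m)$ be the matrix of the ground structure in Theorem 5, which has at most four nonzero entries per column. For every invertible $F\in\mathbb R^{n\times n}$, there is $p$ such that the Lasso problem*
$$\underset{\beta\in\mathbb R^m}{\text{minimize}}\quad\tfrac12\|F(p-B\beta)\|^2+\lambda\|\beta\|_1$$
*has unique solutions with different supports at $2^k$ values of $\lambda>0$.*

*Proof.* Take $D=(F^\top F)^{-1}$. The scaling in Lemma 4 only rescales $\lambda$. For $\beta=q/t$ and $\lambda=1/t$, (2) gives the optimality condition $B^\top D^{-1}(p-B\beta)\in\lambda\,\partial\|\beta\|_1$. Independence of the tight columns gives uniqueness [8, Lemma 1]. ∎

The next proposition shows that the load in Theorem 5 must depend on $D$, and that the ground structure must be statically indeterminate. Its proof applies to arbitrary vectors $b_j$.

**Proposition 8.** *Suppose that the $b_j$ span $\mathbb R^n$.*

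1. *For each load $p\ne0$, there is $D\succ0$ such that one design solves $(\mathrm P_\epsilon)$ for all $\epsilon>0$.*
2. *If $m=n$ and $D=\sum_jb_jb_j^\top$, then each load $p\ne0$ gives at most $m$ optimal topologies for $\epsilon>0$.*

*Proof.* By linear programming duality, after changing signs of the $b_j$, there are $q^0\ge0$ and $w$ such that $p=\sum_jq_j^0b_j$, all $|b_j^\top w|\le1$, and $b_j^\top w=1$ whenever $q_j^0>0$. In particular, $p^\top w>0$. The matrix
$$D=\frac{pp^\top}{p^\top w}+I-\frac{ww^\top}{\|w\|^2}$$
is positive definite and satisfies $Dw=p$. Thus (2) holds with $q=(t-1)q^0$ for every $t>1$. This gives the same design for every $\epsilon>0$.

For the second claim, define $w$ instead by $b_j^\top w=\min\{tq_j^0,1\}$. Then (2) holds with $q_j=\max\{tq_j^0-1,0\}$. As $t$ varies, Proposition 1 gives the unique solution for every $\epsilon>0$, and the topologies are nonempty and nested. ∎

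## 5 A simple example on a grid

For $D=I$, additional bars arise without any special construction. The term $\epsilon I$ attaches a weak spring to every free node, and the optimal design reaches out to these springs.

Let $M\ge2$ be an integer, and take the nodes $\{0,\dots,M\}\times\{-M,\dots,M\}$. The nodes with first coordinate $0$ are fixed. Two nodes, not both fixed, are joined whenever no other node lies between them. A unit load of uncertain direction acts at $A=(M,0)$, that is, $Q^\top u=u(A)$.

**Theorem 9.** *For this ground structure, $(\mathrm P_0)$ has a unique solution, which has $2M$ bars. If $D=I$ and $0<\epsilon\le V_0/(12M^4)$, then every solution of $(\mathrm P_\epsilon)$ has bars at no fewer than $\frac\pi4(M-2)^2$ free nodes. In particular, it has at least $\frac\pi8(M-2)^2$ bars.*

*Proof.* Consider the shear field $w(P)=(0,2P_1)$. A bar at angle $\vartheta$ has strain $\pm\sin2\vartheta$, and $\|w\|^2\le12M^4$. Using the vertical load and multiples of $w$ in (1), we obtain
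$$\psi_I^\epsilon(x)\ge\frac{4M^2}{V_0+12\epsilon M^4}\tag{11}$$
for all feasible $x$ and all $\epsilon\ge0$.

First let $\epsilon=0$. Distribute the volume uniformly over the two diagonal chains from $A$ to $(0,\pm M)$. The chains are orthogonal, and each has axial stiffness $V_0/(4M^2)$, so this design attains (11).

Conversely, equality in (11) requires that only bars at $\pm45^\circ$ are used and that $(2M/V_0)w$ is an equilibrium displacement for the vertical load. Equilibrium at the unloaded free nodes makes the axial force constant along each diagonal line. The right end of each such line is a free node, so the force vanishes unless the line ends at $A$. Equilibrium at $A$ determines the two remaining forces. Since the diagonal strains are nonzero, the forces determine the areas, and the solution is unique.

Now let $x$ solve $(\mathrm P_\epsilon)$ with $0<\epsilon\le V_0/(12M^4)$. By (11), its value satisfies $\psi\ge2M^2/V_0$. We have
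$$\psi_I^\epsilon(x)=\max_{Y\succeq0,\ \operatorname{tr}Y=1}\operatorname{tr}\big(YQ^\top(K(x)+\epsilon I)^{-1}Q\big),$$
and the trace is convex in $x$ and linear in $Y$. By the minimax theorem, there is $Y$ such that $(x,Y)$ is a saddle point. Put
$$U=(K(x)+\epsilon I)^{-1}QY^{1/2},\qquad\mu=\max_j\|U^\top b_j\|.$$
Here $\mu>0$, because $U\ne0$ and the $b_j$ span $\mathbb R^n$. Let $U(P)$ be the $2\times2$ block of $U$ at node $P$.

The derivative of the trace with respect to $x_j$ is $-l_j\|U^\top b_j\|^2$. Optimality of $x$ thus gives $\operatorname{tr}(U^\top K(x)U)=V_0\mu^2$, and hence $\psi\ge V_0\mu^2$. In the Frobenius norm, we also have $\psi=\operatorname{tr}(Y^{1/2}U(A))\le\|U(A)\|_F$. Therefore
$$\|U(A)\|_F\ge\psi\ge\sqrt{\psi V_0}\,\mu\ge\sqrt2M\mu.$$
The largest singular value of $U(A)$ is then at least $M\mu$. So there is a unit vector $a$ with
$$\|U(A)^\top d\|\ge M\mu\,|\langle a,d\rangle|\qquad(d\in\mathbb R^2).\tag{12}$$

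Suppose that a free node $P\ne A$ meets no bar of $x$. The rows of $K(x)$ and $Q$ at $P$ vanish, so $U(P)=0$. The segment $AP$ is a chain of bars of the ground structure. Summing the bounds $\|U^\top b_j\|\le\mu$ along it, weighted by length, gives
$$\|U(A)^\top(P-A)\|\le\mu\|P-A\|^2.$$
By (12), $P$ lies outside the set
$$\{P\mid\|P-A\|^2<M|\langle a,P-A\rangle|\}.$$

This set consists of two disjoint open discs of diameter $M$ and is symmetric about $A$. Each disc contains at least $\pi(M/2-1)^2$ lattice points, since the unit squares centered at these points cover the concentric disc of radius $M/2-1$. By symmetry, at least half of the lattice points in the two discs have first coordinate at most $M$. They are at distance less than $M$ from $A$, so they are free nodes, and each of them meets a bar of $x$. ∎

By the convergence result of [1], the solutions in Theorem 9 tend to the two-chain design as $\epsilon\to0$. The total volume of the additional bars tends to zero, while their number remains $\Omega(M^2)$.

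## 6 Conclusion

For truss compliance, the convergence of solutions proved in [1] cannot be strengthened to convergence of topologies or to a polynomial bound on their number. No load-independent positive definite matrix in place of $I$ repairs either failure. The worst-case number of topologies is $2^{\Theta(m)}$, and with $D=I$ the topologies fail to converge even on a standard grid with one uncertain point load.

Our exponential examples use a specially built ground structure and loads at many nodes. We do not know whether a grid with one point load can have a superpolynomial number of topologies, or whether the separation in Theorem 5(b) is possible without a bound on the condition number.

## References

[1] Nishioka, A., Kanno, Y.: Variational analysis of unbounded and discontinuous generalized eigenvalue functions with application to topology optimization. arXiv:2405.04805 (2024)

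[2] Bendsøe, M.P., Sigmund, O.: Topology Optimization: Theory, Methods, and Applications, 2nd edn. Springer, Berlin (2004)

[3] Ben-Tal, A., Nemirovski, A.: Robust truss topology design via semidefinite programming. SIAM Journal on Optimization 7, 991–1016 (1997)

[4] Achtziger, W., Kočvara, M.: Structural topology optimization with eigenvalues. SIAM Journal on Optimization 18, 1129–1164 (2007)

[5] Sagnol, G., Pauwels, E.: An unexpected connection between Bayes A-optimal designs and the group lasso. Statistical Papers 60 (2019)

[6] Sagnol, G., Pronzato, L.: Fast screening rules for optimal design via quadratic Lasso reformulation. arXiv:2310.08939 (2023)

[7] Gärtner, B., Jaggi, M., Maria, C.: An exponential lower bound on the complexity of regularization paths. arXiv:0903.4817 (2009)

[8] Mairal, J., Yu, B.: Complexity analysis of the Lasso regularization path. In: Proceedings of ICML (2012). arXiv:1205.0079

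[9] Jia, J., Rohe, K.: Preconditioning the Lasso for sign consistency. Electronic Journal of Statistics 9 (2015)

[10] Black, A.E.: Exponential lower bounds for many pivot rules for the simplex method. arXiv:2403.04886 (2024)

[11] Black, A.E., Xue, L.: Any proof of polynomial Hirsch must be completely incoherent. arXiv:2607.11628 (2026)

[12] Klee, V., Minty, G.J.: How good is the simplex algorithm? In: Inequalities III, pp. 159–175. Academic Press, New York (1972)

[13] Murty, K.G.: Computational complexity of parametric linear programming. Mathematical Programming 19, 213–219 (1980)

[14] Kyng, R., Zhang, P.: Hardness results for structured linear systems. In: Proceedings of FOCS (2017)

[15] Duval, V., Peyré, G.: Sparse regularization on thin grids I: the Lasso. Inverse Problems 33 (2017)
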